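# WEIGHTED $k$-CARDINALITY TREES: INTEGRALITY GAPS AND THE SIZE OF COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how well linear inequalities in node and edge variables bound the minimum weight of a tree with $k\ge3$ edges, in the worst case over complete graphs with nonnegative edge weights. The subtour formulation of Fischetti, Hamacher, Jörnsten and Maffioli is shown to have integrality gap $2k-O(1)$. Their remaining facets reduce the gap to $\sqrt{k/2}+O(1)$. All these inequalities have edge coefficients 0 and 1. We prove that adding *every* valid inequality with such edge coefficients, and with arbitrary integer node coefficients, lowers the gap by at most 5. More generally, for $1\le\Delta\le k$, the valid integer inequalities with edge coefficients in $\{0,\dots,\Delta\}$ leave a gap of order $\sqrt{k/\Delta}$. This order is attained by adding one explicit class of facets.

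## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ nodes, with a weight $w_e\ge0$ on each edge, and let $3\le k\le n-2$. A *$k$-cardinality tree* is a tree in $G$ with $k$ edges, and $k$-CARD TREE asks for such a tree of least weight. We denote this weight by $g$. Since $w\ge0$, every connected subgraph with at least $k+1$ nodes weighs at least $g$.

A tree is described by the characteristic vectors $x$ of its edges and $y$ of its nodes. Let $P$ be the convex hull of the pairs $(x,y)$ that describe $k$-cardinality trees. Given $k$ and a relaxation $Q\supseteq P$ for each $n$, the *integrality gap* $\operatorname{gap}(Q)$ is the least $\rho$ such that

$$g\le\rho\cdot\min\{wx:(x,y)\in Q\}\qquad\text{for all $n$ and all } w\ge0 .$$

Fischetti, Hamacher, Jörnsten and Maffioli [1992] formulated the problem by generalized subtour elimination constraints and found further facets of $P$. We write $Q_0$ for the relaxation given by their formulation, and $Q_1$ for the one given by all their inequalities. In this paper we determine how strong these relaxations are, and how much can be gained by finding more inequalities of the same kind.

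Call the largest edge coefficient of an inequality, written in the canonical form of Fischetti et al., its *height*. All their facets have height at most 1. Let $R_\Delta$ be the relaxation given by all valid inequalities of height at most $\Delta$, where $1\le \Delta\le k$. For $\Delta\ge2$, let $Q_\Delta$ arise from $Q_1$ by adding the explicit facets of height at most $\Delta$ described in Section 2. We prove

$$2k-2\le\operatorname{gap}(Q_0)\le2k,\tag{1.1}$$

$$\sqrt{k/2}-3\le\operatorname{gap}(R_1)\le\operatorname{gap}(Q_1)\le\sqrt{k/2}+2,\tag{1.2}$$

$$\sqrt{k/(2\Delta)}-3\le\operatorname{gap}(R_\Delta)\le\operatorname{gap}(Q_\Delta)\le46\sqrt{k/\Delta}+668.\tag{1.3}$$

By (1.2), the facets of Fischetti et al. achieve the best gap possible at height 1, up to an additive constant. By (1.3), height of order $k$ is necessary and sufficient for a bounded gap.

We know of no earlier determination of these gaps. Directed reformulations of $k$-CARD TREE were studied by Chimani, Kandyba, Ljubić and Mutzel [2009] and by Simonetti, da Cunha and Lucena [2013], who found additional facets in the directed model. The problem can be approximated within a factor 2 (Garg [2005]), and a recent preprint announces 1.94281 (arXiv:2612.22839). Such guarantees do not bound the gaps above. For instance, the LP analysis of Chudak, Roughgarden and Williamson [2004] fixes a root and first discards the nodes that are far from it.

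The closest earlier result concerns the min-knapsack problem with $n$ items. Faenza, Malinović, Mastrolilli and Svensson [2018] show that the inequalities of any fixed pitch leave a gap $\Omega(\sqrt n)$. Their instance has a cheap item that almost suffices, many unit items, and one large item, and our example follows this pattern. Here, however, the inequalities are not of covering type. Their node coefficients have either sign and any size, and we need the exact leading constant.

In the next section we define the relaxations and give the additional facets. Section 3 contains the example for the lower bounds in (1.2) and (1.3). The last section proves the upper bounds, together with (1.1). A lemma on primal-dual trees is proved in Appendix A.

## 2 Relaxations of the $k$-CARD TREE Polytope

For $S\subseteq V$, let $\gamma(S)$ be the set of edges with both ends in $S$ and $\delta(S)$ the set of edges with exactly one end in $S$. The set of edges between two disjoint sets $S$ and $W$ is written $S:W$. A vector applied to a set denotes the sum of its entries on that set. We put

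$$f(S):=y(S)-x(\gamma(S)).$$

For a tree, $f(S)$ is the number of components of its restriction to $S$. The polytope $Q_0$ is defined by

$$x(E)=k,\qquad y(V)=k+1,\tag{2.1}$$

$$x\ge0,\qquad 0\le y\le1,\qquad f(S)\ge y_t\quad(t\in S\subseteq V).\tag{2.2}$$

The polytope $Q_1$ is obtained by adding

$$f(S)\ge1\quad(|S|\ge n-k),\tag{2.3}$$

$$x(\delta(v))\le k\,y_v\quad(v\in V).\tag{2.4}$$

Two inequalities are *equivalent* if they differ by positive scaling and by multiples of (2.1). An inequality $\alpha x+\beta y\le\alpha_0$ is in *canonical form* if $\min_e\alpha_e=0$, $\max_v\beta_v=0$, and its coefficients are relatively prime integers (Fischetti et al. [1992], Definition 4.6).

**Definition 2.1** The *height* of a rational inequality is the value of $\max_e\alpha_e$ in its canonical form. The set $R_\Delta$ consists of the points that satisfy (2.1) and all inequalities of height at most $\Delta$ valid for $P$.

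Thus the height is at most $\Delta$ exactly when some equivalent inequality has integer coefficients and $0\le\alpha_e\le\Delta$ for all $e$. The inequalities (2.2)–(2.4) have height at most 1.

The next class is modelled on the knapsack cover inequalities of Carr, Fleischer, Leung and Phillips [2000]. We have not compared it with the directed inequalities of Simonetti et al.

**Theorem 2.2** Let $2\le d\le k$, and let $(U,W,S)$ be a partition of $V$ with $|U|=k+1-d$, $|W|\ge d+1$ and $S\ne\emptyset$. Then

$$d\,f(S)+y(W)-x(S:W)\ge d\tag{2.5}$$

has height at most $d$ and defines a facet of $P$.

**Proof** The bound on the height is clear. Consider a $k$-cardinality tree with $c$ components in $S$ and $m$ nodes in $W$. If $c=0$, then $m\ge d$ and (2.5) holds. If $c\ge1$, contracting these components shows that $x(S:W)\le c+m-1$. The left side of (2.5) is then at least $(d-1)c+1\ge d$.

The face is proper, since a tree inside $U\cup W$ with $d+1$ nodes in $W$ is not tight. Let $\alpha x+\beta y=\alpha_0$ hold for all tight trees. Every spanning tree of a set $U\cup W'$ with $W'\subset W$ and $|W'|=d$ is tight. Exchanging edges, and then nodes of $W'$, shows that $\alpha$ is constant on $\gamma(U\cup W)$ and that $\beta$ is constant on $W$. By subtracting multiples of (2.1) and of the equation of the face, we may assume that both constants are 0 and that $\beta_{u^*}=0$ for one $u^*\in U$.

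Let $s\in S$. Every star with center $s$ and $k$ leaves is tight, so $\alpha_{sv}+\beta_v$ has the same value for all $v\ne s$. Take the star whose leaves are $U$ and $d-1$ nodes of $W$. It stays tight if a leaf $u\in U$ is reattached to one of the leaves in $W$. Hence $\alpha_{su}=0$ for all $u\in U$, and taking $u=u^*$ shows that the common value is 0.

It follows that $\beta=0$ on $U$ and $\alpha=0$ on $S:W$. The trees on $U\cup W'$ now give $\alpha_0=0$. The stars then give $\beta=0$ on $S$, and finally $\alpha=0$ on $\gamma(S)$. ∎

For $2\le\Delta\le k$, let $Q_\Delta$ consist of the points of $Q_1$ that satisfy all inequalities (2.5) with $d\le\Delta$. Then $P\subseteq R_\Delta\subseteq Q_\Delta$ for $1\le\Delta\le k$. We will use these relaxations through the following cut inequalities, in which $r$ acts as a fractional root.

**Lemma 2.3** For each $(x,y)\in Q_0$ there is a vector $r\ge0$ on $V$ with $r(V)=1$ such that:

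(a) $x(\delta(S))\ge y_t-r(S)$ for $t\in S\subseteq V$.

(b) If $(x,y)\in Q_1$, then $x(\delta(S))\ge y_t$ for $t\in S$ and $|S|\le k$.

(c) If $(x,y)\in Q_\Delta$ and $1\le d\le\Delta$, then $x(\delta(Z))+y(Z-U)/d\ge r(Z)$ for all $Z,U\subseteq V$ with $|U|\le k+1-d$.

**Proof** The function $f$ is nonnegative and submodular. As usual for polymatroids, choose a maximal $r\ge0$ with $r(S)\le f(S)$ for all $S$. Every node lies in a tight set, and unions of tight sets are tight. Hence $r(V)=f(V)=1$. By (2.1),

$$x(\delta(S))=f(S)+f(V-S)-1.\tag{2.6}$$

Now (a) follows from (2.2) and $f(V-S)\ge1-r(S)$, and (b) follows from (2.2) and (2.3).

For (c) we may assume $U\subseteq Z$. Put $S:=V-Z$ and $W:=Z-U$. By (2.6) it suffices to show $f(S)+y(W)/d\ge1$. If $|Z|\le k$, this follows from (2.3). Otherwise enlarge $U$ within $Z$ until $|U|=k+1-d$, so that $|W|\ge d$. There are four cases.

- If $S=\emptyset$, then $y(W)\ge k+1-|U|=d$.
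- If $d=1$, then $f(S)+y(W)\ge f(S\cup W)\ge1$ by (2.3).
- If $|W|=d$, average the inequalities $f(S)+y_v\ge f(S\cup\{v\})\ge1$ over $v\in W$.
- In the remaining case (2.5) applies. ∎

## 3 A Lower Bound for Inequalities of Bounded Height

In this section we construct one point of small weight that satisfies all valid inequalities of height at most $\Delta$.

Let $j,M,N$ be positive integers with

$$2\Delta M+1\le j,\qquad 4j\le N\le k-1.\tag{3.1}$$

The node set consists of the following disjoint parts:

- a *core* of $k+1-j$ nodes, with a distinguished node $c$ and a fixed spanning tree $T_0$;
- a set $X$ of $MN$ nodes;
- a *hub* $o$;
- *clusters* $Y_1,\dots,Y_M$ of $N$ nodes each;
- any number of further nodes.

The weights are as follows.

| Edges | Weight |
|---|---|
| inside the core, or inside one cluster | $0$ |
| from $c$ to $X$ | $1$ |
| from $o$ to $c$, or from $o$ to a cluster | $j/2$ |
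| all others | $j$ |

**Lemma 3.1** In this graph $g\ge j$.

**Proof** A $k$-cardinality tree of weight less than $j$ has no edge of weight $j$ and at most one edge at $o$. After removing $o$, if present, we have a tree with at least $k>N$ nodes. This tree must lie in the union of the core and $X$. If $o$ was absent, it has at least $j$ edges of weight 1. If $o$ was present, it has at least $j-1$ of them, and the edge at $o$ weighs $j/2\ge1$. Both cases give a contradiction. ∎

Let $\chi$ denote the characteristic vector of a collection of nodes and edges. For $s\in Y_i$, let $F_s$ be the star with center $s$ that spans $Y_i$. Put

$$\varphi:=\chi(o,\{c,o\})+\frac1N\sum_{i=1}^M\sum_{s\in Y_i}\chi(F_s,\{o,s\}),$$

$$\kappa:=\frac{j^2}{MN},\qquad \varepsilon:=\frac{j-\Delta-\kappa}{MN},\qquad \sigma:=\Delta+\kappa-\varepsilon .$$

By (3.1) we have $\kappa\le j/4$, $0<\varepsilon\le1/4$ and $\sigma>0$. Our point is

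$$(x^*,y^*):=\chi(T_0)+\frac{\sigma}{MN}\sum_{u\in X}\chi(u,\{c,u\})+\varepsilon\varphi .\tag{3.2}$$

It satisfies (2.1), because $\sigma+\varepsilon(1+MN)=j$.

The average over all centers $s$ in $\varphi$ prevents an inequality from exploiting a large node coefficient at a single center. The next lemma makes this precise. Given $\alpha$ and $\beta$, the *value* of a vector is $\operatorname{val}(x,y):=\alpha x+\beta y$, and the value of a subgraph is that of its characteristic vector. A single node counts as a star.

**Lemma 3.2** Let $\alpha\ge0$ and $\beta$ be integer vectors, let $Y$ be a cluster, and let $z\ge0$ be an integer. Suppose that every star in $Y$ with at most $j$ nodes has value at least $-z$. Put $\bar v:=\frac1N\sum_{s\in Y}\operatorname{val}(F_s)$.

(a) $\bar v\ge-Nz/j$.

(b) If $z=j-1$, then $\bar v\ge-N/2$.

(c) If $z\le j-2$, then each $s\in Y$ with $\beta_s\le0$ is the center of a star $F'_s$ in $Y$ with at most $z+1$ nodes, such that

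$$\bar v\ge\frac1N\sum_{s\in Y:\ \beta_s\le0}\operatorname{val}(F'_s).$$

**Proof** Let $\bar\alpha$ and $\bar\beta$ be the means of $\alpha$ on $\gamma(Y)$ and of $\beta$ on $Y$. Averaging over the stars with $j$ nodes gives $j\bar\beta+(j-1)\bar\alpha\ge-z$. Since $\bar\alpha\ge0$,

$$\bar v=N\bar\beta+(N-1)\bar\alpha\ge\frac Nj\bigl(j\bar\beta+(j-1)\bar\alpha\bigr),$$

which proves (a).

Call $u\in Y-\{s\}$ *negative for* $s$ if $\alpha_{su}+\beta_u<0$. Let $n_s$ be the number of these nodes and $-D_s$ the sum of their terms $\alpha_{su}+\beta_u$. Put $\Lambda:=\sum_{u\in Y}\max\{\beta_u,0\}$. Since $\alpha\ge0$,

$$\operatorname{val}(F_s)\ge\Lambda+\min\{\beta_s,0\}-D_s.\tag{3.3}$$

Apply the hypothesis to the star with center $s$ whose leaves give the $\min\{n_s,j-1\}$ most negative terms. This yields

$$D_s\le(z+\beta_s)\,\frac{\max\{n_s,j-1\}}{j-1}.\tag{3.4}$$

Each negative term is at most $-1$, so the same star shows $\min\{n_s,j-1\}\le z+\beta_s$. Together with (3.4) this gives

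$$z+\beta_s\le j-2\quad\Longrightarrow\quad n_s\le D_s\le z+\beta_s.\tag{3.5}$$

To prove (b), let $\nu$ be the number of nodes of $Y$ with $\beta_u<0$. Then $n_s\le\nu$ for all $s$. If $\beta_s<0$, then (3.3) and (3.5) give $\operatorname{val}(F_s)\ge\Lambda-(j-1)$. If $\beta_s\ge0$, then (3.3) and (3.4) give $\operatorname{val}(F_s)\ge\Lambda-(j-1)-\nu-N\beta_s$. On summing over $s$, the terms $\Lambda$ cancel the terms $N\beta_s$. Therefore

$$N\bar v\ge-N(j-1)-\nu(N-\nu)\ge-N^2/4-N^2/4 .$$

To prove (c), let $F'_s$ have as its leaves all nodes that are negative for $s$. If $\beta_s\le0$, this star has at most $z+1$ nodes by (3.5), and $\operatorname{val}(F_s)\ge\Lambda+\operatorname{val}(F'_s)$ by (3.3). If $\beta_s\ge1$, then $z+\beta_s\le(j-1)\beta_s$, so (3.3) and (3.4) give $\operatorname{val}(F_s)\ge\Lambda-N\beta_s$. Summing over $s$ proves the claim. ∎

**Theorem 3.3** Under (3.1), the point $(x^*,y^*)$ belongs to $R_\Delta$.

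**Proof** Take any valid inequality of height at most $\Delta$. Subtracting its canonical form from $\Delta x(E)=\Delta k$, we can write it as

$$\operatorname{val}(x,y)=\alpha x+\beta y\ge\alpha_0$$

with integer coefficients and $0\le\alpha_e\le\Delta$. By adding an integer multiple of $y(V)=k+1$, we may assume that the $j$-th smallest of the numbers $\ell_u:=\alpha_{cu}+\beta_u$, $u\in X$, is 0. Put $B:=\operatorname{val}(T_0)-\alpha_0$, which is an integer.

Attaching to $T_0$ the $j$ nodes of $X$ with smallest $\ell_u$ gives a $k$-cardinality tree. These nodes have $\ell_u\le0$, and all others have $\ell_u\ge0$. Hence

$$B\ge0,\qquad\sum_{u\in X}\ell_u\ge-B.\tag{3.6}$$

The same $j$ nodes can complete any smaller extension of $T_0$ without increasing its value. This gives the following property.

(∗) If $T_0$ is extended to a tree by at most $j$ nodes outside $X$, then the added nodes and edges have value at least $-B$.

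A star inside a cluster can be attached to $c$ by one edge, of value at most $\Delta$. By (∗), Lemma 3.2 therefore applies to every cluster with $z:=B+\Delta$. We claim that

$$\operatorname{val}(\varphi)\ge-B\Bigl(1+\frac{MN}{j-\Delta}\Bigr).\tag{3.7}$$

*Case 1: $B\ge\Delta$.* Every cluster has $\bar v\ge-NB/(j-\Delta)$, for one of three reasons.

- If $z\ge j$, use part (a) and $z/j\le(z-\Delta)/(j-\Delta)$.
- If $z=j-1$, use part (b) and $B=j-\Delta-1\ge(j-\Delta)/2$.
- If $z\le j-2$, part (c) gives $\bar v\ge-z\ge-2B$, and $N\ge2(j-\Delta)$.

Moreover $\alpha_{co}+\beta_o\ge-B$ by (∗), and $\alpha_{os}\ge0$ for all $s$. Adding these bounds gives (3.7).

*Case 2: $B\le\Delta-1$.* Now $z\le2\Delta-1\le j-2$, so part (c) applies. Choose one node $s_i$ in each cluster $Y_i$. Extend $T_0$ by the hub and the edge $\{c,o\}$. For each $i$ with $\beta_{s_i}\le0$, add also the star $F'_{s_i}$ and the edge $\{o,s_i\}$. At most $1+2\Delta M\le j$ nodes have been added, so their value with the added edges is at least $-B$. By part (c) and $\alpha_{os}\ge0$, the average of this value over all choices of $s_1,\dots,s_M$ is at most $\operatorname{val}(\varphi)$. Hence $\operatorname{val}(\varphi)\ge-B$, and (3.7) holds again.

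From (3.2), (3.6) and (3.7) we obtain

$$\operatorname{val}(x^*,y^*)-\alpha_0\ \ge\ B\Bigl(1-\frac{\sigma}{MN}-\varepsilon-\frac{\varepsilon MN}{j-\Delta}\Bigr)=B\Bigl(\frac{\kappa}{j-\Delta}-\frac{\sigma}{MN}-\varepsilon\Bigr).$$

The right side is nonnegative, since $\sigma/(MN)+\varepsilon\le j/(MN)=\kappa/j$. ∎

**Theorem 3.4** For $1\le\Delta\le k$ we have $\operatorname{gap}(R_\Delta)\ge\sqrt{k/(2\Delta)}-3$.

**Proof** The point (3.2) has weight $\sigma+\varepsilon(M+1)j/2$. By Lemma 3.1,

$$\frac{wx^*}{g}\le\frac\Delta j+\frac j{2N}\Bigl(1+\frac3M\Bigr).\tag{3.8}$$

If $k\le32\Delta$, the asserted bound is at most 1 and there is nothing to prove. Otherwise put $N:=k-1$ and $\theta:=\sqrt{N/(2\Delta)}\ge4$. The choice $j:=\lfloor2\Delta\theta\rfloor$ and $M:=\lfloor\theta\rfloor-1$ satisfies (3.1). The right side of (3.8) is then at most

$$\frac1{2\theta-1}+\frac{\theta+1}{2\theta(\theta-2)}\le\frac1{\theta-2}.$$

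By Theorem 3.3 the gap is at least $\theta-2\ge\sqrt{k/(2\Delta)}-3$. ∎

In particular, a system of rational valid inequalities in $x$ and $y$ with gap at most $\rho$ must contain inequalities of height at least $k/(2(\rho+3)^2)$.

The order of the lower bound persists when the tree must cover exactly half of the nodes. Let $N:=\lfloor k/2\rfloor\ge16\Delta$, $M:=1$ and $j:=\lfloor\sqrt{N\Delta}\rfloor$, and add further nodes until $n=2k+2$. Then (3.1) holds, and (3.8) gives a ratio of at least $\frac14\sqrt{N/\Delta}$.

## 4 Upper Bounds on the Integrality Gap

We use the growth procedure of Goemans and Williamson [1995]. Its input is a set $A\subseteq V$ and a number $\lambda>0$, and each node of $A$ receives a budget $\lambda$. The procedure maintains a partition of $V$ into *components*, starting from single nodes. A component is *active* if its nodes have budget left.

As the time $\tau$ advances from 0, each active component $S$ increases a variable $\mu_S$ at unit rate and pays for this from the budgets of its nodes. Let $h(v):=\sum_{S\ni v}\mu_S$ at the current moment. Suppose an edge $\{a_1,a_2\}$ joins two different components, at least one of them active, and its weight equals $h(a_1)+h(a_2)$. Then the two components are *merged along* this edge. Merges are carried out one at a time. The procedure stops when no component is active.

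Let $\pi(v)$ be the final value of $h(v)$, and let $\mu_{S,t}$ be the amount paid for $S$ by $t\in S\cap A$. By construction, $\sum_{S:\,e\in\delta(S)}\mu_S\le w_e$ for every edge $e$. Hence, for every $x\ge0$,

$$wx\ge\sum_S\sum_{t\in S\cap A}\mu_{S,t}\,x(\delta(S)),\qquad\text{where }\sum_S\mu_{S,t}=\lambda\ \text{ for each } t\in A.\tag{4.1}$$

We always have $h(v)\le\tau$. A component is active when it is formed by a merge. By induction, a component contains a node with $h(v)=\tau$ as long as it is active, and also at the moment when it becomes inactive.

Write $|T|_A:=|V(T)\cap A|$. The next lemma is a form of the pruning argument of Goemans and Williamson and of the node selection of Garg [2005]; see also Breen, Mirka, Wang and Williamson [2023]. Appendix A proves the version we need.

**Lemma 4.1** Let $C$ be a component at time $\tau$, and let $v\in C$. There is a tree $T$ in $C$ through $v$ with the following properties.

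(a) $w(T)+2h(v)\le2\lambda|T|_A$.

(b) For $1\le m\le|T|_A$, some tree $T'$ in $C$ through $v$ has $|T'|_A=m$ and $w(T')+h(v)\le2\lambda(m-1)+\tau$.

(c) For $1\le m\le|T|_A$, some tree $T''$ has $|T''|_A=m$ and $w(T'')\le2\lambda(m-1)$.

In the proofs below we assume $g>0$. We fix a point $(x,y)$ of the relaxation, put $L:=wx$, and take $r$ from Lemma 2.3. We run the procedure with $A=V$ and some $\lambda<g/(2k)$. Let $T_v$ be the tree of Lemma 4.1 for $v$ at the end of the run. By part (c) it has at most $k$ nodes, so $j_v:=k+1-|V(T_v)|\ge1$. By part (a),

$$\eta(v):=\lambda(k+1)-\pi(v)\ \ge\ \lambda j_v+\tfrac12w(T_v).\tag{4.2}$$

Furthermore, (4.1) and Lemma 2.3(a) give

$$L\ge\lambda(k+1)-\sum_S\mu_S\,r(S)=\sum_{v\in V} r_v\,\eta(v).\tag{4.3}$$

**Theorem 4.2** $2k-2\le\operatorname{gap}(Q_0)\le2k$.

**Proof** By (4.2) and (4.3) we have $L\ge\lambda$ for every $\lambda<g/(2k)$. This is the upper bound.

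For the lower bound take a core of $k$ nodes, $M$ clusters of $k-1$ nodes, and a hub. Edges inside the core or inside a cluster weigh 0, edges from the hub to a cluster weigh 1, and all other edges weigh 2. Then $g=2$, and there is a spanning tree of weight $M+2$. A tree of any size satisfies (2.2) and $x(E)=y(V)-1$. Combine this spanning tree, with coefficient $1/(1+M(k-1))$, and a spanning tree of the core, with the complementary coefficient. The result is a point of $Q_0$ whose weight tends to $1/(k-1)$ as $M\to\infty$. ∎

With the facets (2.3), the components of at most $k$ nodes no longer contribute a term $\mu_S\,r(S)$ to (4.3). This saving is what reduces the gap to order $\sqrt k$.

**Theorem 4.3** $\operatorname{gap}(Q_1)\le1+\sqrt{1+k/2}\le\sqrt{k/2}+2$.

**Proof** Let $g/(2k+2)\le\lambda<g/(2k)$. We show that

$$g\le2L+\frac{L^2}{4\lambda}.\tag{4.4}$$

Call a component *large* if it has more than $k$ nodes. From (4.1) and parts (a) and (b) of Lemma 2.3 we get

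$$L\ge\lambda(k+1)-\max_{u\in V}\sum_{S\ni u,\ S\text{ large}}\mu_S .$$

If no large component ever occurs, then $g\le2L$ and (4.4) holds. Otherwise the maximum is attained by a node $u$ that lies in a large component. Let $C$ be the first large component containing $u$, and let $\tau$ be the time of its formation. At that time some $v\in C$ has $h(v)=\tau$. Thus $\pi(v)=\tau+\sum_{S\supseteq C}\mu_S$, and (4.2) gives

$$L\ge\tau+\lambda j_v+\tfrac12w(T_v).\tag{4.5}$$

We now extend $T_v$ to a $k$-cardinality tree. Suppose the current tree $T$ still lacks $i\ge1$ nodes. The set $C$ meets both $V(T)$ and its complement. Among the subsets of $C$ that have been components, choose a minimal one with this property. By minimality it was formed, at a time not later than $\tau$, by merging a set $C_1\subseteq V(T)$ with a set $C_2$ disjoint from $V(T)$. The edge $\{a_1,a_2\}$ of this merge, with $a_2\in C_2$, weighs at most $\tau+h(a_2)$, where $h$ is taken at the time of the merge.

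Apply Lemma 4.1 to $C_2$ and $a_2$ just before the merge, and let $m\ge1$ be the number of nodes of the resulting tree.

- If $m\le i$, attach this tree through $\{a_1,a_2\}$. By part (a), the weight grows by at most $\tau+2\lambda m$.
- If $m>i$, attach the tree with $i$ nodes from part (b). The weight grows by at most $2\tau+2\lambda i$, and the extension is complete.

There are at most $j_v$ steps, and only the last can be of the second kind. Hence

$$g\le w(T_v)+2\lambda j_v+(j_v+1)\tau\le2L+j_v\tau .$$

By (4.5) we have $\tau+\lambda j_v\le L$, so $\lambda j_v\tau\le L^2/4$. This proves (4.4).

Letting $\lambda$ tend to $g/(2k)$, we find that $\rho:=g/L$ satisfies $\rho^2\le2\rho+k/2$. The theorem follows. ∎

The inequalities (2.5) allow us to add $\Delta$ nodes at a time, at a cost of order $L$. We use the following result of Goemans and Bertsimas [1993]. If $\xi\ge0$ satisfies $\xi(\delta(S))\ge1$ for every $S$ that separates two nodes of a set $H$, then some tree containing $H$ weighs at most $2w\xi$.

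**Theorem 4.4** For $1\le\Delta\le k$ we have $\operatorname{gap}(Q_\Delta)\le46\sqrt{k/\Delta}+668$.

**Proof** Put $\rho:=g/L$ and $\lambda:=g/(3k)$. We may assume $\rho>56$. Distances are shortest path distances with respect to $w$.

*(a) Choice of a region.* Call $v$ *good* if $\eta(v)\le2L$. By (4.3), the good nodes carry at least half of $r$. By (4.2), a good node has

$$w(T_v)\le4L,\qquad j_v\le6k/\rho<k/2 .$$

Choose a maximal set of good nodes $c_1,c_2,\dots$ whose trees are pairwise node-disjoint. Every good node is within distance $8L$ of some $c_i$. Any two of the chosen trees have more than $k+1$ nodes together, so the nodes $c_i$ have mutual distance at least $g-8L>48L$.

Let $Z_i$ be the ball around $c_i$ with a common radius in $[8L,24L]$. The balls are disjoint, and $\sum_ir(Z_i)\ge1/2$. An edge $e$ can belong to $\delta(Z_i)$ for at most two indices $i$, and for each of them only on an interval of radii of length at most $w_e$. By averaging, some radius has $\sum_ix(\delta(Z_i))\le2L/(16L)=1/8$. With $L_i:=\sum_{e\in\gamma(Z_i)}w_ex_e$ we obtain

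$$\sum_i\Bigl(2x(\delta(Z_i))+\frac{L_i}{4L}\Bigr)\le\frac12\le\sum_ir(Z_i).$$

Hence one of the balls, say $Z=Z_i$ with center $c$, satisfies

$$r_0:=r(Z)>0,\qquad x(\delta(Z))\le r_0/2,\qquad L_i\le4Lr_0 .$$

*(b) A rooted solution.* Restrict $x$ to $\gamma(Z)$. For each $v\in Z$, add a shortest path from $c$ to $v$ with multiplicity $r_v+x(\delta(v)\cap\delta(Z))$. Divide the result by $r_0$ and call it $x'$. Put $y':=y/r_0$. Then

$$wx'\le4L+\tfrac32\cdot24L=40L.$$

Lemma 2.3(a), applied to $S\cap Z$, gives

$$x'(\delta(S))\ge y'_t\qquad(c\notin S,\ t\in S\cap Z).\tag{4.6}$$

Lemma 2.3(c) gives

$$y'(Z-U)\ge d/2\qquad(1\le d\le\Delta,\ |U|\le k+1-d).\tag{4.7}$$

Let $H$ consist of $c$ and of all $t\in Z$ with $y'_t\ge1/4$. By (4.6) and the result quoted above, applied to $4x'$, some tree of weight at most $320L$ contains $H$. Its union with $T_c$ is connected, weighs at most $324L$, and has at least $k+1-6k/\rho$ nodes.

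*(c) Extension.* Let $U\supseteq H$ be the node set of the current connected subgraph, and suppose $|U|\le k$. Put $d:=\min\{\Delta,k+1-|U|\}$ and $A:=Z-U$. We claim that some tree of weight at most $320L$ contains $d$ nodes of $A$.

Suppose not, and run the procedure with this set $A$ and with budgets $\lambda':=160L/d$. Denote the final values of $h$ by $\pi'$. By Lemma 4.1(c), the final tree for $c$ contains at most $d-1$ nodes of $A$. So $\pi'(c)\le\lambda'(d-1)$ by Lemma 4.1(a). For $t\in S\cap A$ we have $x'(\delta(S))\ge y'_t$ if $c\notin S$, and $x'(\delta(S))\ge0\ge y'_t-1/4$ if $c\in S$. Now (4.1) and (4.7) give

$$40L\ge wx'\ge\lambda'y'(A)-\tfrac14\pi'(c)>\tfrac14\lambda'd=40L,$$

a contradiction.

We add the tree of the claim and a shortest path joining it to $c$, at a total cost of at most $344L$. After at most $1+6k/(\rho\Delta)$ such steps the subgraph has at least $k+1$ nodes. Therefore

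$$\rho\le668+\frac{2064\,k}{\rho\Delta},$$

which implies $\rho\le668+46\sqrt{k/\Delta}$. ∎

Theorems 3.4, 4.3 and 4.4 prove (1.2) and (1.3). For $\Delta\ge2$ they determine the order of the gap but not its leading constant. They concern the strength of the relaxations, and we make no claim that (2.3) or (2.5) can be separated in polynomial time.

## Appendix A - Finding Light Trees in a Component

We prove Lemma 4.1. Let $I$ be a nonempty multiset of nodes of a component $C$. Its size $|I|$ and the sum $h(I)$ count multiplicities, and $I+u$ denotes $I$ with one more copy of $u$. If $C$ was formed by merging $C_1$ and $C_2$ along $\{a_1,a_2\}$, with $a_i\in C_i$, we write $I_i$ for the part of $I$ in $C_i$.

**Definition A.1** The tree $T(C,I)$ is defined recursively.

- If $C$ is a single node, $T(C,I)$ is that node.
- If one part, say $C_2$, was inactive at the merge and $I_2$ is empty, then $T(C,I):=T(C_1,I)$.
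- Otherwise $T(C,I)$ consists of $T(C_1,I_1+a_1)$, $T(C_2,I_2+a_2)$ and the edge $\{a_1,a_2\}$.

By induction, $T(C,I)$ contains $I$ and is contained in $T(C,I+u)$.

**Definition A.2** The *excess* at time $\tau$ of a tree $T$ containing $I$ is

$$\operatorname{ex}(T,I):=w(T)+h(I)-2\lambda|T|_A-|I|\tau .$$

The excess never increases with time. Suppose that $T$ is obtained by joining trees $T_i$ in $C_i$, containing $I_i+a_i$, along $\{a_1,a_2\}$. At the time of the merge this edge weighs $h(a_1)+h(a_2)$, so

$$\operatorname{ex}(T,I)=\operatorname{ex}(T_1,I_1+a_1)+\operatorname{ex}(T_2,I_2+a_2)+2\tau.\tag{A.1}$$

Let $b(C)$ be the budget left in $C$. We first show that

$$\operatorname{ex}(T(C,I),I)\le-2\tau-2b(C)\qquad\text{if $C$ is active or }|I|\ge2.\tag{A.2}$$

At the start both sides are equal. While $C$ is active, both sides are constant. While it is inactive, the left side falls at rate $|I|$ and the right side at rate 2. At a merge the budgets add. In the second case of Definition A.1, the part $C_1$ is active and (A.2) is inherited from it. In the third case, each $C_i$ is active or has $|I_i+a_i|\ge2$, and (A.2) follows from (A.1).

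Put $T:=T(C,v)$. If $C$ was never active, it is a single node outside $A$ and the lemma is trivial. Otherwise let $\tau'$ be the current time if $C$ is active, and the time at which it became inactive if not. Then (A.2) at time $\tau'$ gives

$$w(T)+h(v)+\tau'\le2\lambda|T|_A .$$

Since $h(v)$ has not changed after $\tau'$ and is at most $\tau'$, part (a) follows.

**Definition A.3** An integer $m$ is *reachable* for $(C,I)$ if some tree $T'$ in $C$ containing $I$ has $|T'|_A=m$ and $\operatorname{ex}(T',I)\le-2\lambda$.

A reachable integer stays reachable as time passes. Write $N(C,I):=|T(C,I)|_A$. We show by induction that, from the moment $C$ is formed:

(i) every $m$ with $0<m\le N(C,v)$ is reachable for $(C,v)$, for each $v\in C$;

(ii) every $m$ with $N(C,I)<m\le N(C,I+u)$ is reachable for $(C,I)$, for each nonempty $I$ and each $u\in C$.

For a single node, (i) is immediate and (ii) is void. At a merge we have two rules, the second by (A.1) and (A.2).

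KEEP: If $I$ lies in $C_i$, every integer reachable for $(C_i,I)$ is reachable for $(C,I)$.

JOIN: If $C_1$ is active or $I_1$ is nonempty, and $m$ is reachable for $(C_2,I_2+a_2)$, then $N(C_1,I_1+a_1)+m$ is reachable for $(C,I)$.

To prove (i), assume $v\in C_1$. If $T(C,v)=T(C_1,v)$, apply KEEP. Otherwise KEEP, with (i) and (ii) for $C_1$, covers all $m$ up to $N(C_1,v+a_1)$. Then JOIN, with (i) for $(C_2,a_2)$, covers the rest.

To prove (ii), assume $u\in C_2$. There are three cases.

1. $T(C,I)$ contains $\{a_1,a_2\}$. Apply JOIN, with (ii) for $(C_2,I_2+a_2)$.
2. $T(C,I)=T(C_2,I)$. Then also $T(C,I+u)=T(C_2,I+u)$, and KEEP applies.
3. $T(C,I)=T(C_1,I)$. Then $N(C,I+u)=N(C_1,I+a_1)+N(C_2,a_2+u)$. KEEP, with (ii) for $(C_1,I)$, covers the required $m$ up to $N(C_1,I+a_1)$. JOIN, with (i) and (ii) for $(C_2,a_2)$, covers the rest.

Part (b) of the lemma is statement (i).

For part (c), choose $u\in C$ with $h(u)=\tau'$ at time $\tau'$. We have $|T|_A\le N(C,u+v)$. By (i) and (ii), every $m$ with $1\le m\le|T|_A$ is therefore reachable for $(C,u)$ at time $\tau'$. The corresponding tree $T''$ satisfies $w(T'')-2\lambda m\le-2\lambda$, as required. ∎
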